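\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[lined,boxed]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mA}{\bm{A}}\newcommand{\mF}{\bm{F}}\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}\newcommand{\mK}{\bm{K}}\newcommand{\mM}{\bm{M}}
\newcommand{\mP}{\bm{P}}\newcommand{\mQ}{\bm{Q}}\newcommand{\mS}{\bm{S}}
\newcommand{\vb}{\bm{b}}\newcommand{\ve}{\bm{e}}\newcommand{\vf}{\bm{f}}
\newcommand{\vh}{\bm{h}}\newcommand{\vp}{\bm{p}}\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}\newcommand{\vx}{\bm{x}}\newcommand{\vz}{\bm{z}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}
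\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{The Locality Threshold of Monte Carlo Methods for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-way Monte Carlo method of Wu and Gleich solves $\vx=\mH\vx+\vb$ after a global computation on $\mH$, and they asked whether a local method could replace it. We determine how far this is possible when the sparsity pattern is known, belongs to a family of graphs of bounded degree, and $\|\mH^+\|_2\le r<1$. Here $\mH^+$ is the entrywise absolute value; for symmetric $\mH$ the norm is their quantity $\rho(\mH^+)$. Every family has a threshold $\kappa$. If $r<\kappa$, a one-way walk that looks a fixed distance ahead reaches root mean square error $\epsilon\|\vb\|_2$ with $O(\epsilon^{-2})$ expected probes per component, in any dimension. If $r>\kappa$, no algorithm attains this rate. If $r>\sqrt{\kappa}$, every multi-way walk with fixed lookahead has infinite variance on some symmetric system. The threshold equals $1$ exactly for the families with Yu's Property A, which include the planar graphs. For the family of all graphs of degree at most $d\ge3$ it equals $2\sqrt{d-1}/d$, and on the symmetric matrices of that family the Wu--Gleich walk has the best possible range of finite variance among walks with fixed lookahead.
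\end{abstract}

\section{Introduction}
\label{sec_intro}
A random walk can estimate one component of the solution of a linear system after reading a small part of the matrix~\cite{wasow}. This locality is a main reason to use the Monte Carlo method. The usual guarantee needs the absolute row sums of the iteration matrix to be less than one. Wu and Gleich~\cite{wu} replaced that requirement by a spectral condition, at the price of a global computation, and closed their paper by asking for a purely local method. We show that the answer depends on the geometry of the sparsity pattern, and we identify the quantity that decides it.

\subsection{The standard and multi-way Monte Carlo methods}
Let $\vx=\mH\vx+\vb$ with $\mH\in\mathbb{R}^{n\times n}$, let $H^+_{ij}=|H_{ij}|$, and suppose that the spectral radius $\rho(\mH^+)$ is less than one. To estimate $\langle\vh,\vx\rangle$, an $m$-way walk draws $k_0$ from a distribution $\vp$ and then moves by stochastic matrices $\mP^{(1)},\dots,\mP^{(m)}$, repeated periodically. The probabilities must be positive wherever $\vh$ or $\mH$ is nonzero. The unbiased estimator is
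\[
Z=\sum_{\ell\ge0}W_\ell b_{k_\ell},\qquad
W_\ell=\frac{h_{k_0}}{p_{k_0}}\prod_{t=1}^{\ell}\frac{H_{k_{t-1}k_t}}{P^{(t)}_{k_{t-1}k_t}}.
\]
The standard method is the case $m=1$. Put $\hat H^{(t)}_{ij}=H_{ij}^2/P^{(t)}_{ij}$, with value zero when $H_{ij}=0$. Summing over paths gives
\begin{equation}
\label{equ_moment}
\E\big[(W_\ell b_{k_\ell})^2\big]=\sum_{i:\,h_i\ne0}\ \sum_j\frac{h_i^2}{p_i}\big(\hat\mH^{(1)}\cdots\hat\mH^{(\ell)}\big)_{ij}\,b_j^2 .
\end{equation}
The variance is finite if $\tilde\mH=\hat\mH^{(1)}\cdots\hat\mH^{(m)}$ has spectral radius less than one~\cite{wu}. For $\mH$ without zero rows, and with $\ve$ the vector of ones, the Wu--Gleich walk uses
\begin{equation}
\label{equ_wg}
P^{(t)}_{ij}=\frac{H^+_{ij}\,\big((\mH^+)^{m-t}\ve\big)_j}{\big((\mH^+)^{m-t+1}\ve\big)_i}.
\end{equation}
Some $m$ always gives finite variance. However, \eqref{equ_wg} reads the matrix up to distance $m$ from the walker, and the required $m$ can grow with $n$.

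\subsection{Our Contributions}
We fix a family $\cG$ of graphs of degree at most $d$. The pattern $G\in\cG$ is known, while the entries of $\mH$ and $\vb$ must be probed. We assume $\|\mH^+\|_2\le r<1$. For symmetric matrices this says $\rho(\mH^+)\le r$; for nonsymmetric matrices it is a stronger assumption. All of our lower bounds use symmetric nonnegative matrices.

The \emph{localization constant} $\kappa(\cG)$ measures how much of the spectral radius of a symmetric nonnegative matrix must be visible in some ball of bounded radius. Our main result is that it is the threshold for the Monte Carlo rate. For $r<\kappa(\cG)$ we construct a local one-way walk with $\Var[Z]=O(\|\vh\|_2^2\|\vb\|_2^2)$, uniformly in $n$. It computes $\vx$ to root mean square error $\epsilon\|\vb\|_2$ with $O(\epsilon^{-2})$ expected probes per component (Theorems~\ref{the_var} and~\ref{the_cost}). For $r>\kappa(\cG)$, every algorithm that does this with $O(\epsilon^{-\gamma})$ probes has
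\[
\frac1\gamma\le\frac12-\log_d\frac{r}{\kappa(\cG)},
\]
so $\gamma>2$ (Theorem~\ref{the_lower}). The algorithm may be biased, may branch, and may probe anywhere.

We have $\kappa(\cG)=1$ exactly when $\cG$ has Property A, a notion from coarse geometry~\cite{yu}. This yields a classification (Corollary~\ref{cor_tri}). As $r\to1$, the optimal exponent $\gamma$ stays at $0$ on families of subexponential growth, tends to exactly $2$ on the other families with Property A, and eventually exceeds $2$ on all remaining families.

For walks, even finite variance fails a little further on. If $r>\sqrt{\kappa(\cG)}$, then every rule with fixed lookahead, with any number of ways, has infinite variance on some system (Theorem~\ref{the_inf}). On the symmetric matrices with patterns of degree at most $d\ge3$, the Wu--Gleich walk attains this limit, which is $(2\sqrt{d-1}/d)^{1/2}$. On planar patterns it can be improved: it needs $\Omega(\log n)$ ways on trees when $r$ is near one, whereas our walk needs one way and lookahead $O((1-r)^{-1/2})$, which is the optimal order.

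Our walk uses a partition of unity that is prepared once from the pattern, much like a symbolic factorization. Section~\ref{sec_degree} shows that some such knowledge of the pattern is necessary for the Monte Carlo rate, even on forests.

\subsection{Related Work}
Earlier work on the linear algebra side falls into two groups. The first studies convergence of the walk on a given matrix~\cite{ji,benzi,wu}. The second bounds the cost of computing part of a solution. It includes sublinear algorithms for diagonally dominant systems~\cite{andoni,kwok}, sparsified iterations analyzed in the $1$-norm~\cite{weare}, and a local iteration under a $2$-norm assumption whose exponent grows as the norm approaches one~\cite{ozdaglar}. The closest lower bound that we know is due to Andoni, Krauthgamer and Pogrow~\cite{andoni}. They use signed expanders to show that some well-conditioned sparse systems need polynomially many probes for a guarantee in the infinity norm. Our bound concerns nonnegative matrices and the $2$-norm, applies to every bounded-degree family, and starts exactly where our algorithm stops.

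On the geometric side, operator norm localization was introduced by Chen, Tessera, Wang and Yu~\cite{chen}, and Sako~\cite{sako} proved it equivalent to Property A. Lemma~\ref{lem_dual} is a quantitative version of that equivalence for nonnegative matrices. Related duality arguments appear in~\cite{elek,bell}, and spectral radii of balls are studied in~\cite{jiang}. We know of no earlier connection between Property A and the cost of solving linear systems.

\section{Local Solvers and Localization}
\label{sec_model}
This section defines the two models of locality and the constant that governs both.

Throughout, $\cG$ is a nonempty family of finite connected graphs with at least two vertices and with degrees at most $d$, where $d\ge2$. We write $i\sim j$ for adjacency, $B(a,R)$ for the closed ball of radius $R$ about $a$, and $\vol(R)$ for the largest size of such a ball in $\cG$. A matrix \emph{has pattern $G$} if its $(i,j)$ entry vanishes unless $i=j$ or $i\sim j$. The symmetric nonnegative matrices with pattern $G$ form the set $\cS(G)$. The matrix $\mH[U]$ agrees with $\mH$ on $U\times U$ and is zero elsewhere. The standard basis vectors are $\ve_j$.

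\subsection{Two Models of Locality}
A \emph{rule with lookahead $L\ge1$} on $G$ fixes a number of ways $m$ and assigns transition matrices $\mP^{(1)},\dots,\mP^{(m)}$ to each input matrix, so that row $i$ of each is determined by $\mH[B(i,L)]$. The rule and $m$ may depend arbitrarily on $G$ and $r$. The walk~\eqref{equ_wg} has lookahead $m$.

A \emph{solver} for $(\cG,r)$ is a randomized algorithm that is given $G\in\cG$, an index $i$ and an accuracy $\epsilon\in(0,1]$. It adaptively probes vertices, and a probe at $u$ returns $b_u$ with row and column $u$ of $\mH$. Its output $\hat x_i$ must satisfy
\begin{equation}
\label{equ_error}
\sum_{i=1}^n\E\big[(\hat x_i-x_i)^2\big]\le\epsilon^2\|\vb\|_2^2
\end{equation}
for all $\vb$ and all $\mH$ with pattern $G$ and $\|\mH^+\|_2\le r$. Its \emph{cost} is the expected number of probes, maximized over $G,\mH,\vb$ and $i$. Other computation is free. Let $\gamma(\cG,r)$ be the infimum of the $\gamma>0$ for which some solver has cost $O(\epsilon^{-\gamma})$. It is nondecreasing in $r$.

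Truncating the Neumann series after the power $\mH^\ell$ gives error at most $r^{\ell+1}\|\vb\|_2/(1-r)$ at cost $\vol(\ell)$. Hence $\gamma(\cG,r)$ is always finite.

\subsection{The Localization Constant}
For $\mA\in\cS(G)$ and an integer $R\ge1$, let $\beta_R(\mA)=\max_a\rho(\mA[B(a,R)])$. Define
\[
\kappa_R(G)=\inf_{0\ne\mA\in\cS(G)}\frac{\beta_R(\mA)}{\rho(\mA)},\qquad
\kappa_R(\cG)=\inf_{G\in\cG}\kappa_R(G),\qquad
\kappa(\cG)=\lim_{R\to\infty}\kappa_R(\cG).
\]
These numbers are at most one and are nondecreasing in $R$.

An \emph{$R$-partition of unity} is a finite list of nonnegative functions $\phi_\alpha$ on the vertices, each supported in a ball of radius $R$, with $\sum_\alpha\phi_\alpha(i)^2=1$ for all $i$. Its \emph{kernel} is $K_{ij}=\sum_\alpha\phi_\alpha(i)\phi_\alpha(j)$, and its \emph{overlap} is $\min_{i\sim j}K_{ij}$.

\begin{lemma}
\label{lem_dual}
The number $\kappa_R(G)$ is the supremum of the overlaps of the $R$-partitions of unity on $G$.
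\end{lemma}

\begin{proof}
Take a partition with overlap $\omega$, and let $\vv\ge0$ be a unit Perron vector of $\mA\in\cS(G)$. The vectors $\vv_\alpha=(\phi_\alpha(i)v_i)_i$ are supported in balls, and their squared norms sum to one. Therefore
\[
\beta_R(\mA)\ge\sum_\alpha\vv_\alpha^T\mA\vv_\alpha=\sum_{i,j}A_{ij}K_{ij}v_iv_j\ge\omega\rho(\mA).
\]

For the converse, fix $0<\omega<\kappa_R(G)$. In the space of symmetric matrices, let $\mathcal C$ be the convex cone generated by the matrices $\phi\phi^T$ with $\phi\ge0$ supported in a ball of radius $R$. Let $\mathcal D$ be the open convex set defined by $K_{ii}<1$ for all $i$ and $K_{ij}>\omega$ for all $i\sim j$. If the two sets meet, we add multiples of $\ve_i\ve_i^T$ to a common point and obtain the kernel of a partition with overlap above $\omega$.

Otherwise some nonzero linear functional $\Lambda$ is nonpositive on $\mathcal C$ and nonnegative on $\mathcal D$. The second property forces
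\[
\Lambda(\mK)=\sum_{i,j}\mu_{ij}K_{ij}-\sum_iy_iK_{ii},\qquad \sum_iy_i\le\omega\sum_{i,j}\mu_{ij},
\]
where $y\ge0$ and $\mu$ is symmetric, nonnegative and supported on the edges. In particular $\mu\ne0$. For $\delta>0$ put $A_{ij}=\mu_{ij}/\sqrt{(y_i+\delta)(y_j+\delta)}$. If $\vf\ge0$ is supported in a ball of radius $R$, then $\Lambda(\phi\phi^T)\le0$ with $\phi(i)=f_i/\sqrt{y_i+\delta}$ gives $\vf^T\mA\vf\le\|\vf\|_2^2$. So $\beta_R(\mA)\le1$. The test vector $(\sqrt{y_i+\delta})_i$ gives $\rho(\mA)\ge\sum\mu_{ij}/\sum(y_i+\delta)$. Letting $\delta\to0$ yields $\kappa_R(G)\le\omega$, a contradiction.
\end{proof}

Placing the value $d^{-1/2}$ on the two ends of each edge, and filling up with functions supported on single vertices, shows that $\kappa_1(G)\ge1/d$. Thus $\kappa(\cG)>0$.

We use the following standard form of Property A; see~\cite[Proposition 2.4]{sako}. The family $\cG$ has \emph{Property A} if for every $\delta>0$ there is an $R$ such that each $G\in\cG$ carries unit vectors $\xi_i\in\mathbb{R}^n$, with $\xi_i$ supported in $B(i,R)$ and $\|\xi_i-\xi_j\|_2\le\delta$ whenever $i\sim j$.

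\begin{corollary}
\label{cor_A}
We have $\kappa(\cG)=1$ if and only if $\cG$ has Property A.
\end{corollary}

\begin{proof}
Given the vectors $\xi_i$, the functions $\phi_a(i)=|\xi_i(a)|$ form an $R$-partition with overlap at least $1-\delta^2/2$. Given an $R$-partition, assign to each $\alpha$ the center of a ball containing its support, and let $\xi_i(a)^2$ be the sum of $\phi_\alpha(i)^2$ over the $\alpha$ assigned to $a$, with $\xi_i(a)\ge0$. Then $\xi_i$ is a unit vector supported in $B(i,R)$, and $\langle\xi_i,\xi_j\rangle\ge K_{ij}$ by Cauchy--Schwarz. Now apply Lemma~\ref{lem_dual}.
\end{proof}

The two descriptions of $\kappa$ serve opposite purposes. Partitions of unity give the algorithm, and matrices whose spectral radius is not visible in any ball give the lower bounds.

\section{Local Monte Carlo Method}
\label{sec_method}
We first build the transition matrix and bound the variance. We then stop the walk and count probes.

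\subsection{Transition Matrix}
The construction of Wu and Gleich controls the row sums of $\tilde\mH$. We control the column sums of $\hat\mH$ instead. It is enough to find a nonnegative $\mQ$ with column sums at most one and $H_{ij}^2\le\lambda^2P_{ij}Q_{ij}$ for some $\lambda<1$. This is the certificate of the Schur test, which also appears in the labelings of Lu and Man~\cite{lu}. Its advantage here is that it is a convex condition on $(\mP,\mQ)$, so certificates found on overlapping balls can be averaged.

\begin{algorithm}[ht]
\KwData{vertex $i$, bound $r$, an $R$-partition of unity with overlap at least $\omega>r$}
\KwResult{row $i$ of the transition matrix $\mP$}
$s=(r+\omega)/2$\;
\For{each $\alpha$ with $\phi_\alpha(i)>0$}{
let $\mA$ be the principal submatrix of $\mH^+$ on the support $U_\alpha$ of $\phi_\alpha$\;
solve $s\vu-\mA\vv=\ve$ and $s\vv-\mA^T\vu=\ve$\;
$P^\alpha_{ij}=A_{ij}v_j/(su_i)$ for $j\in U_\alpha$, and $P^\alpha_{ij}=0$ otherwise\;
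}
$P_{ij}=\sum_\alpha\phi_\alpha(i)^2P^\alpha_{ij}$ for all $j$\;
add $1-\sum_jP_{ij}$ to $P_{ii}$\;
\caption{Compute one row of the transition matrix}
\label{alg_1}
\end{algorithm}

Every set $U_\alpha$ that contains $i$ lies in $B(i,2R)$. So Algorithm~\ref{alg_1} is a one-way rule with lookahead $2R$. The next theorem does not use the degree bound.

\begin{theorem}
\label{the_var}
Let $\mH$ have pattern $G$ and $\|\mH^+\|_2\le r<\omega$, and put $\lambda=(r+\omega)/(2\omega)<1$. Algorithm~\ref{alg_1} produces a valid transition matrix, and every column sum of $\hat\mH$ is at most $\lambda^2$. For $\vh\ne0$ and $p_i=h_i^2/\|\vh\|_2^2$,
\[
\E[Z]=\langle\vh,\vx\rangle,\qquad
\Var[Z]\le\frac{4\,\|\vh\|_2^2\,\|\vb\|_2^2}{(\omega-r)^2}.
\]
\end{theorem}

\begin{proof}
Since $\|\mA\|_2\le r<s$, the Neumann series shows that each small system has a unique solution and that $\vu,\vv>0$. Put $Q^\alpha_{ij}=A_{ij}u_i/(sv_j)$ on $U_\alpha\times U_\alpha$, and zero elsewhere. The two equations show that the row sums of $\mP^\alpha$ and the column sums of $\mQ^\alpha$ are less than one. Hence $\mP$ is stochastic, and the matrix $Q_{ij}=\sum_\alpha\phi_\alpha(j)^2Q^\alpha_{ij}$ has column sums at most one.

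On $U_\alpha\times U_\alpha$ we have $P^\alpha_{ij}Q^\alpha_{ij}=H_{ij}^2/s^2$. By Cauchy--Schwarz,
\[
\sqrt{P_{ij}Q_{ij}}\ge\sum_\alpha\phi_\alpha(i)\phi_\alpha(j)\frac{|H_{ij}|}{s}\ge\frac{\omega|H_{ij}|}{s}=\frac{|H_{ij}|}{\lambda}.
\]
Thus $P_{ij}>0$ when $H_{ij}\ne0$, and $\hat H_{ij}\le\lambda^2Q_{ij}$.

The column sums of $\hat\mH^\ell$ are therefore at most $\lambda^{2\ell}$. By~\eqref{equ_moment}, the $\ell$th term of $Z$ has $L^2$ norm at most $\lambda^\ell\|\vh\|_2\|\vb\|_2$. Its mean is $\langle\vh,\mH^\ell\vb\rangle$. Summing in $L^2$ and using $1-\lambda\ge(\omega-r)/2$ finishes the proof.
\end{proof}

\subsection{Random Walk Error Analysis}
A random stopping time makes the work finite without introducing bias.

\begin{theorem}
\label{the_cost}
If $r<\kappa(\cG)$, there is an unbiased solver for $(\cG,r)$ with cost $O(\epsilon^{-2})$.
\end{theorem}

\begin{proof}
Choose $R$ and $\omega$ with $r<\omega<\kappa_R(\cG)$. By Lemma~\ref{lem_dual}, every $G\in\cG$ has an $R$-partition with overlap at least $\omega$. Start the walk of Algorithm~\ref{alg_1} at $i$ with $W_0=1$. Draw an independent $N$ with $\Pr(N\ge\ell)=\lambda^\ell$, and put $Y_i=\sum_{\ell\le N}\lambda^{-\ell}W_\ell b_{k_\ell}$. The second moments of the $\ell$th terms, summed over $i$, are at most
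\[
\lambda^{-\ell}\sum_{i,j}(\hat\mH^\ell)_{ij}b_j^2\le\lambda^\ell\|\vb\|_2^2 .
\]
So $\E[Y_i]=x_i$, and Minkowski's inequality gives $\sum_i\E[Y_i^2]\le\|\vb\|_2^2/(1-\sqrt\lambda)^2$. The mean of $\lceil\epsilon^{-2}(1-\sqrt\lambda)^{-2}\rceil$ independent copies satisfies~\eqref{equ_error}. Each copy makes $1/(1-\lambda)$ visits on average, with at most $\vol(2R)$ probes per visit.
\end{proof}

\section{Lower Bounds}
\label{sec_lower}
We now show that the range $r<\kappa(\cG)$ cannot be extended past its endpoint, and that the exponent $2$ is optimal in the limit $r\to1$ under exponential growth. We then return to the variance of multi-way walks.

\subsection{Arbitrary Solvers}
If $r>\kappa(\cG)$, there are matrices with spectral radius greater than one whose restrictions to large balls are all legal inputs. We show that a fast solver for these restrictions would certify that the spectral radius of the whole matrix is at most one. The first step says that a solver must find most of each column of a matrix power while reading little of each row.

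\begin{lemma}
\label{lem_capture}
Let $\ell,T,R$ be positive integers with $R-\ell+1\ge2^{4T+2}(2\ell+3)$. Let $G\in\cG$ and $\mA\in\cS(G)$ satisfy $\beta_R(\mA)\le r$. If a solver has cost at most $T$ at accuracy $\epsilon$, then there are vertex sets $J_i$ with $|J_i|\le4T$ such that
\[
\sum_{i:\,j\notin J_i}\big((\mA^\ell)_{ij}\big)^2\le4\epsilon^2\qquad\text{for every }j.
\]
\end{lemma}

\begin{proof}
Draw $q$ uniformly from $\{\ell,\dots,R\}$. Every matrix $\mA[B(j,q)]$ is a legal input. The \emph{reference run} at $i$ is the run with index $i$ on $\mH=\mA[B(i,q)]$ and $\vb=0$. Let $J_i$ consist of the vertices that this run probes with probability greater than $1/4$, over $q$ and the solver's coins. Then $|J_i|\le4T$.

Call a probe at $u$ \emph{critical} if $|\dist(i,u)-q|\le\ell+1$. Let $j\in B(i,\ell)$, possibly $j=i$. If $\dist(i,u)<q-\ell-1$, then $u$ and its neighbors lie in $B(j,q)$, so row $u$ of $\mA[B(j,q)]$ equals row $u$ of $\mA$. If $\dist(i,u)>q+\ell+1$, that row is zero. Thus a noncritical probe receives one of two possible rows, and the row is the same for all such $j$.

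Fix the coins. Up to and including its first critical probe, the reference run follows a binary decision tree that does not depend on $q$. The first $4T$ levels of this tree name at most $2^{4T}$ vertices, and each is critical for at most $2\ell+3$ values of $q$. By the choice of $R$, a critical probe occurs among the first $4T$ probes with probability at most $1/4$. By Markov's inequality, the run makes more than $4T$ probes with probability at most $1/4$.

Now let $j\in B(i,\ell)\setminus J_i$. With probability at least $1/4$, the reference run makes no critical probe and does not probe $j$. On this event, the runs with index $i$ on the two inputs $(\mA[B(j,q)],\pm\ve_j)$, using the same coins, coincide with the reference run and return a common value $z$. The correct answers are $\pm x_i$, where $x_i\ge(\mA^\ell)_{ij}$ because $\mA\ge0$ and $q\ge\ell$. The two squared errors sum to
\[
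(z-x_i)^2+(z+x_i)^2\ge2\big((\mA^\ell)_{ij}\big)^2 .
\]
Fix $j$, take expectations, and sum over the $i\in B(j,\ell)$ with $j\notin J_i$. By~\eqref{equ_error}, applied to both signs and averaged over $q$, the total squared error is at most $2\epsilon^2$. Since $(\mA^\ell)_{ij}=0$ for $i\notin B(j,\ell)$, the lemma follows.
\end{proof}

\begin{theorem}
\label{the_lower}
If $\kappa(\cG)<r<1$, then $\gamma(\cG,r)>2$. More precisely,
\[
\frac{1}{\gamma(\cG,r)}\le\frac12-\log_d\frac{r}{\kappa(\cG)}.
\]
This holds even for solvers that need only handle symmetric nonnegative matrices.
\end{theorem}

\begin{proof}
Suppose that a solver has cost at most $C\epsilon^{-\gamma}$. By increasing the constants we may assume $C\ge1$ and $\gamma\ge2$. Fix $1<\theta<r/\kappa(\cG)$ and $\ell\ge1$, and put
\[
\tau=\big\lceil\gamma^{-1}(\ell+1)\log_2d\big\rceil,\qquad T_t=\lceil C2^{\gamma t}\rceil\quad(0\le t\le\tau).
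\]
Choose $R$ large enough for Lemma~\ref{lem_capture} with $T=T_\tau$. Since $\kappa_R(\cG)<r/\theta$, there are $G\in\cG$ and $\mA\in\cS(G)$ with $\beta_R(\mA)\le r$ and $\rho(\mA)=\theta$. Apply the lemma with $\epsilon=2^{-t}$ and $T=T_t$ to get sets $J_i^t$ for $0\le t\le\tau$.

Write $\mA^\ell=\mM_0+\dots+\mM_{\tau+1}$ by placing entry $(i,j)$ in $\mM_t$ for the least $t$ with $j\in J^t_i$, and in $\mM_{\tau+1}$ if there is no such $t$. Each row of $\mM_t$ has at most $8C2^{\gamma t}$ nonzeros. For $t\le\tau$ this follows from the size of $J_i^t$, and for $t=\tau+1$ from $\vol(\ell)\le d^{\ell+1}\le2^{\gamma\tau}$. Each column of $\mM_t$ has $2$-norm at most $4\cdot2^{-t}$. For $t\ge1$ this is the lemma at accuracy $2^{-(t-1)}$. For $t=0$ it holds because $\mA^\ell\ve_j=\mA[B(j,\ell)]^\ell\ve_j$ has norm at most $r^\ell$.

Cauchy--Schwarz in each row now gives
\[
\|\mM_t\vz\|_2^2\le8C2^{\gamma t}\sum_{i,j}(\mM_t)_{ij}^2z_j^2\le128\,C\,2^{(\gamma-2)t}\|\vz\|_2^2
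\]
for every $\vz$. Consequently
\[
\theta^\ell=\|\mA^\ell\|_2\le12\sqrt C\,(\tau+2)\,2^{(\gamma/2-1)(\tau+1)}.
\]
This inequality holds for every $\ell$ and no longer involves $G$. Taking $\ell$th roots and letting $\ell\to\infty$ gives $\theta\le d^{1/2-1/\gamma}$. Finally let $\theta\to r/\kappa(\cG)$. The resulting inequality excludes $\gamma=2$, and hence every smaller exponent as well.
\end{proof}

\subsection{The Limiting Exponent}
The function $\vol$ is submultiplicative. So the growth rate $g=\lim_\ell\ell^{-1}\log\vol(\ell)$ exists, and $\vol(\ell)\ge e^{g\ell}$ for all $\ell$. The growth is \emph{exponential} if $g>0$ and \emph{subexponential} otherwise.

\begin{theorem}
\label{the_growth}
Let $g>0$, and define $\vartheta>0$ by $\cosh\vartheta=1/r$. Then $\gamma(\cG,r)\ge2g/(g+2\vartheta)$. A deterministic solver with cost $O(\epsilon^{-\gamma})$ has $\gamma\ge g/\vartheta$.
\end{theorem}

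\begin{proof}
For each $\ell$, some graph in $\cG$ has a sphere of radius $D\le\ell$, about a vertex $a$, with $N\ge e^{g\ell}/(\ell+1)$ vertices. In a breadth-first tree rooted at $a$, keep only the paths to this sphere, whose vertices become the leaves. Let $N_u$ count the leaves at or below $u$. Put $F_{uv}=\sqrt{N_v/N_u}$ when $v$ is a child of $u$, and let all other entries be zero. The rows of $\mF$ have disjoint supports and norm at most one. So $\mH=\frac r2(\mF+\mF^T)$ is a legal input.

Let $\vf_t$ be the unit vector with entries $\sqrt{N_u/N}$ at depth $t$, and put $\vf_{-1}=\vf_{D+1}=0$. Then $\mH\vf_t=\frac r2(\vf_{t-1}+\vf_{t+1})$ for $0\le t\le D$, and substitution shows that
\[
(\mI-\mH)^{-1}\ve_a=\sum_{t=0}^D\frac{2\sinh((D+1-t)\vartheta)}{r\sinh((D+2)\vartheta)}\,\vf_t .
\]
The coefficient of $\vf_D$ is at least $c=c_0e^{-\vartheta\ell}$, where $c_0>0$ depends only on $r$. By symmetry of $\mH$, if $\vb$ is supported on the leaves then $x_a=c'N^{-1/2}\sum_ub_u$ with $c'\ge c$.

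Put independent random signs on the leaves, so that $\|\vb\|_2^2=N$. Given everything that the solver has seen, the unprobed signs are still independent and uniform. A solver of cost $T$ therefore has mean square error at least $c^2(1-T/N)$ at $a$. At accuracy $\epsilon=c/\sqrt{2N}$, which is at most one for large $\ell$, this forces $T\ge N/2$. If the cost is $O(\epsilon^{-\gamma})$ with $\gamma<2$, we obtain $N^{1-\gamma/2}=O(e^{\gamma\vartheta\ell})$. Hence $g(1-\gamma/2)\le\gamma\vartheta$, which is the first claim.

Suppose that a deterministic solver makes at most $N/2$ probes at index $a$ when $\vb=0$. It returns the same value when $\vb$ is plus or minus the indicator of the unprobed leaves. On one of these inputs its error is at least $c\|\vb\|_2/\sqrt2$. So accuracy $\epsilon=c/2$ costs more than $N/2$, and $g\le\gamma\vartheta$.
\end{proof}

\begin{corollary}
\label{cor_tri}
For every family $\cG$ of bounded degree, $\gamma^*(\cG)=\lim_{r\to1}\gamma(\cG,r)$ satisfies
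\[
\begin{cases}
\gamma^*(\cG)=0&\text{if $\cG$ has subexponential growth,}\\
\gamma^*(\cG)=2&\text{if $\cG$ has exponential growth and Property A,}\\
2<\gamma^*(\cG)\le\infty&\text{if $\cG$ does not have Property A.}
\end{cases}
\]
\end{corollary}

\begin{proof}
In the first case, truncation of the Neumann series costs $\vol(O(\log(2/\epsilon)))=\epsilon^{-o(1)}$. The second case follows from Corollary~\ref{cor_A} and Theorems~\ref{the_cost} and~\ref{the_growth}, since $\vartheta\to0$. The third follows from Corollary~\ref{cor_A} and Theorem~\ref{the_lower}.
\end{proof}

In the middle case randomness is essential. The exponent of deterministic solvers tends to infinity as $r\to1$, while the walk keeps exponent $2$.

\subsection{Multi-way Walks}
Theorem~\ref{the_lower} leaves room for a local walk whose variance is finite but grows with $n$. The following theorem limits that weaker goal as well.

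\begin{theorem}
\label{the_inf}
Suppose that $r^2\kappa_R(\cG)>\kappa_{R+L}(\cG)^2$ for some $R$. Then there is a $G\in\cG$ with the following property. For every rule with lookahead $L$ on $G$, there is an $\mH\in\cS(G)$ with $\rho(\mH)<r$ such that $\Var[Z]=\infty$ for all $\vh\ne0$, all nonzero $\vb\ge0$ and all valid $\vp$. If $r>\sqrt{\kappa(\cG)}$, this applies to every $L$.
\end{theorem}

\begin{proof}
By the hypothesis and rescaling, there are $G\in\cG$ and $\mA\in\cS(G)$ with
\[
\beta_{R+L}(\mA)<r,\qquad\kappa_R(G)\rho(\mA)^2>1.
\]
After a small perturbation, $\mA$ is positive on every edge and on the diagonal. For a small $\delta>0$, all the matrices
\[
\mH_a=(1-\delta)\mA[B(a,R+L)]+\delta\mA
\]
have spectral radius less than $r$. If $i\in B(a,R)$, then $\mH_a[B(i,L)]=\mA[B(i,L)]$. So the rule produces the same $i$th rows for all such $a$. Assemble these rows into stochastic matrices $\mP^{(1)},\dots,\mP^{(m)}$, and let $\bar\mP$ be their average.

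Define $\mS\in\cS(G)$ by $S_{ij}=A_{ij}^2/\sqrt{\bar P_{ij}\bar P_{ji}}$ on the pattern. For the unit Perron vector $\vv$ of $\mA$, Cauchy--Schwarz gives
\[
\rho(\mA)^2=(\vv^T\mA\vv)^2\le(\vv^T\mS\vv)\sum_{i,j}v_iv_j\sqrt{\bar P_{ij}\bar P_{ji}}\le\rho(\mS).
\]
The last step bounds each summand by $(v_i^2\bar P_{ij}+v_j^2\bar P_{ji})/2$. By the definition of $\kappa_R(G)$, some ball $U=B(a,R)$ has $\sigma=\rho(\mS[U])>1$. We take $\mH=\mH_a$.

Let $\vu$ be the unit Perron vector of $\mS[U]$, which is positive on $U$. The Markov chain $Q_{ij}=S_{ij}u_j/(\sigma u_i)$ on $U$ has stationary distribution $(u_i^2)$, and $\mu_{ij}=u_i^2Q_{ij}$ is symmetric. For a multiple $\ell$ of $m$, put
\[
\Sigma_\ell=\sum_{k_0,\dots,k_\ell\in U}\ \prod_{t=1}^\ell\hat H^{(t)}_{k_{t-1}k_t}.
\]
Since $u_{k_0}^2\le1$, this sum is at least the mean of $\prod_t\hat H^{(t)}_{k_{t-1}k_t}/Q_{k_{t-1}k_t}$ along the stationary chain. We apply Jensen's inequality first to this mean and then to the average over the $m$ phases:
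\[
\log\Sigma_\ell\ge\sum_{t=1}^\ell\sum_{i,j}\mu_{ij}\log\frac{A_{ij}^2}{P^{(t)}_{ij}Q_{ij}}
\ge\ell\sum_{i,j}\mu_{ij}\log\frac{A_{ij}^2}{\bar P_{ij}Q_{ij}}=\ell\log\sigma .
\]
The equality holds because the last fraction is $\sigma(u_i/u_j)(\bar P_{ji}/\bar P_{ij})^{1/2}$ and $\mu$ is symmetric.

Fix $i_0,j_0$ with $h_{i_0}\ne0$ and $b_{j_0}>0$. The graph is connected and the diagonal of $\mH$ is positive. So each path in $\Sigma_\ell$ can be extended by $mn$ initial steps from $i_0$ and $n$ final steps to $j_0$, without changing its phases. Each added step contributes a factor $\hat H^{(t)}_{ij}\ge H_{ij}^2$, which is bounded away from zero. By~\eqref{equ_moment}, the term of $Z$ with index $mn+\ell+n$ has second moment at least a positive constant times $\sigma^\ell$. Along any path, all nonzero terms of $Z$ have the same sign. Hence $\E[Z^2]=\infty$.

The last assertion follows by letting $R\to\infty$ in the hypothesis.
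\end{proof}

\section{Examples}
\label{sec_examples}
We evaluate the thresholds for two families. On the first, the multi-way method has the best possible range of finite variance. On the second, Algorithm~\ref{alg_1} improves on it. Table~\ref{tab_1} collects the results. Its entries for grids follow from their polynomial growth, Corollary~\ref{cor_tri} and Theorem~\ref{the_var}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Family & Monte Carlo rate & Finite variance & $\gamma^*$\\
\midrule
Grids of a fixed dimension & $1$ & $1$ & $0$\\
Trees or planar graphs of degree $\le d$ & $1$ & $1$ & $2$\\
All graphs of degree $\le d$ & $2\sqrt{d-1}/d$ & $(2\sqrt{d-1}/d)^{1/2}$ & $>2$\\
\bottomrule
\end{tabular}
\caption{Thresholds in $r$, for $d\ge3$. The column on finite variance refers to rules with bounded lookahead on symmetric matrices.}
\label{tab_1}
\end{table}

\subsection{Graphs of Bounded Degree}
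\label{sec_degree}
Let $\cG_d$ be the family of all connected graphs of degree at most $d$, where $d\ge3$, and put $\eta_d=2\sqrt{d-1}/d$. We use two classical facts. First, $d$-regular graphs of arbitrarily large girth exist~\cite{erdos}. Second, a tree of degree at most $d$ has adjacency spectral radius at most $2\sqrt{d-1}$, and balls in the $d$-regular tree approach this value.

\begin{theorem}
\label{the_degree}
We have $\kappa(\cG_d)=\eta_d$. If $r<\sqrt{\eta_d}$, there is an $m$ depending only on $r$ and $d$ such that the walk~\eqref{equ_wg} has finite variance for every symmetric $\mH$ without zero rows that has a pattern in $\cG_d$ and $\rho(\mH^+)\le r$. If $r>\sqrt{\eta_d}$, no rules with bounded lookahead have this property.
\end{theorem}

\begin{proof}
In a $d$-regular graph of girth greater than $2R+1$, balls of radius $R$ induce trees. Its adjacency matrix shows that $\kappa_R(\cG_d)\le\eta_d$.

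For the other direction we follow Carne's use of Chebyshev polynomials~\cite{carne}. If $X$ is a sum of $m$ independent random signs and $\mathsf T_t$ is the Chebyshev polynomial of degree $t$, then $z^m=\E[\mathsf T_{|X|}(z)]$. Let $\mA\in\cS(G)$ have $\rho(\mA)=1$. Row $i$ of $\mathsf T_t(\mA)$ has $2$-norm at most one and is supported in $B(i,t)$, which has at most $3(d-1)^t$ vertices. Its $1$-norm is thus at most $\sqrt3(d-1)^{t/2}$. Also
\[
\E\big[(d-1)^{|X|/2}\big]\le2\cosh^m\!\big(\tfrac12\log(d-1)\big)=2\eta_d^{-m}.
\]
By scaling, every $\mA\in\cS(G)$ satisfies
\begin{equation}
\label{equ_carne}
\|\mA^m\|_\infty\le4\big(\rho(\mA)/\eta_d\big)^m .
\end{equation}
Row $i$ of $\mA^m$ equals row $i$ of $\mA[B(i,m)]^m$. Applying~\eqref{equ_carne} to these restrictions gives
\[
\rho(\mA)^m\le\|\mA^m\|_\infty\le4\big(\beta_m(\mA)/\eta_d\big)^m .
\]
Hence $\kappa_m(\cG_d)\ge4^{-1/m}\eta_d$, and so $\kappa(\cG_d)=\eta_d$.

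For the walk~\eqref{equ_wg}, the product defining $\tilde\mH$ telescopes to $\Diag(\mA^m\ve)\mA^m$ with $\mA=\mH^+$. By~\eqref{equ_carne}, $\rho(\tilde\mH)\le4(r^2/\eta_d)^m$, which is less than one for large $m$ when $r<\sqrt{\eta_d}$. The last claim is Theorem~\ref{the_inf}.
\end{proof}

For $d=10$, for example, the Monte Carlo rate is lost above $r=0.6$, and finite variance is lost above $r=\sqrt{0.6}\approx0.775$.

The same graphs show why the pattern has to be supplied. In the proof of Theorem~\ref{the_lower}, take $\mA$ to be $\theta/d$ times the adjacency matrix of a $d$-regular graph of girth greater than $2R+1$. Every input used in Lemma~\ref{lem_capture} is then supported on a tree together with isolated vertices. So a solver that is promised a forest of degree at most $d$, but is not told which one, needs exponent greater than $2$ for $r>\eta_d$. With the pattern supplied, the next subsection gives exponent at most $2$ for all $r<1$.

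\subsection{Planar and Minor-free Graphs}
We use the padded decomposition theorem that originates with Klein, Plotkin and Rao~\cite{kpr}; see~\cite{fakcharoenphol,abraham}. For each excluded minor there is a constant $c_1$ with the following property. For every graph without that minor and every $R$, there is a random partition of the vertices into sets of diameter at most $R$, measured in the whole graph, such that each ball $B(i,R/c_1)$ lies in one part with probability at least $1/2$. Passing from random partitions to partitions of unity is a standard device~\cite{lee}.

\begin{theorem}
\label{the_minor}
On connected graphs that exclude a fixed minor, with no bound on the degree, Algorithm~\ref{alg_1} can be run with lookahead $O((1-r)^{-1/2})$ so that
\[
\Var[Z]\le\frac{16\,\|\vh\|_2^2\|\vb\|_2^2}{(1-r)^2}\qquad\text{whenever }\|\mH^+\|_2\le r<1.
\]
Conversely, rules with lookahead $L$ that have finite variance for all symmetric inputs with $\rho(\mH^+)\le r$ on all paths must have $L^2\ge0.009/\log(1/r)$.
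\end{theorem}

\begin{proof}
Put $w=R/c_1$. For each partition $\Pi$ and each of its parts $U$, define
\[
f_{\Pi,U}(i)=\sqrt{\Pr(\Pi)}\,\min\{\dist(i,U^c),w\}.
\]
Let $\vf_i$ be the vector of all these values at $i$. The padding gives $\|\vf_i\|_2^2\ge w^2/2$. If $i\sim j$, at most two parts of each partition give different values at $i$ and $j$, so $\|\vf_i-\vf_j\|_2^2\le2$. The coordinates of $\vf_i/\|\vf_i\|_2$ form an $R$-partition of unity, and for $i\sim j$,
\[
2(1-K_{ij})\le\frac{\|\vf_i-\vf_j\|_2^2}{\|\vf_i\|_2\|\vf_j\|_2}\le\frac4{w^2}.
\]
For $R=\lceil2c_1/\sqrt{1-r}\,\rceil$, the overlap is at least $\omega=(1+r)/2$. Theorem~\ref{the_var} gives the variance bound. The same estimate shows that $\kappa=1$ for minor-free families.

For the family of paths, $\kappa_R=\cos(\pi/(2R+2))$. The adjacency matrices of long paths give the upper bound. The integer translates of the window $(R+1)^{-1/2}\cos(\pi t/(2R+2))$, $|t|\le R$, give the lower bound by Lemma~\ref{lem_dual}. Take $R=5L-1$. Since $z^2/2\le-\log\cos z\le0.51z^2$ for $0\le z\le\pi/10$,
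\[
\log\frac{\kappa_{R+L}^2}{\kappa_R}\le-\frac{\pi^2}{144L^2}+\frac{0.51\pi^2}{100L^2}<-\frac{0.018}{L^2}.
\]
Theorem~\ref{the_inf} therefore applies whenever $L^2<0.009/\log(1/r)$.
\end{proof}

For comparison, let $r>\sqrt{\eta_d}$, let $G$ be the ball of depth $D$ in the $d$-regular tree, and let $\mH$ be $r/(2\sqrt{d-1})$ times its adjacency matrix. On the ball $U$ of depth $D-m$, every transition in~\eqref{equ_wg} is uniform over the $d$ neighbors. So all the matrices $\hat\mH^{(t)}[U]$ equal $dr^2/(4(d-1))$ times the adjacency matrix of $U$. Their spectral radius tends to $r^2/\eta_d>1$ as $D-m$ grows. With $\vh$ the indicator of the root and $\vb=\ve$, equation~\eqref{equ_moment} shows that the variance is infinite unless $m\ge D-O(1)=\log_{d-1}n-O(1)$.

\section{Conclusion}
For known patterns of bounded degree and matrices with $\|\mH^+\|_2\le r<1$, the localization constant marks the limit of local Monte Carlo. Below it a one-way walk attains the Monte Carlo rate, and above it no algorithm does. The global numerical work of the multi-way method can be replaced by bounded lookahead for every $r<1$ exactly on the families with Property A.

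Several questions remain. We have not settled the endpoint $r=\kappa(\cG)$ in general. For symmetric matrices, we place the threshold for finite variance between $\kappa(\cG)$ and $\sqrt{\kappa(\cG)}$, but determine it only for families with Property A and for $\cG_d$. Our positive results do not cover nonsymmetric matrices that satisfy only $\rho(\mH^+)<1$. Finally, we do not know whether $\gamma^*(\cG)=\infty$ for every family without Property A, which would make $0$, $2$ and $\infty$ the only limiting exponents.

\begin{thebibliography}{99}

\bibitem{abraham}
I.~Abraham, C.~Gavoille, A.~Gupta, O.~Neiman, and K.~Talwar.
Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs.
{\em SIAM Journal on Computing}, 48, 2019.

\bibitem{andoni}
A.~Andoni, R.~Krauthgamer, and Y.~Pogrow.
On solving linear systems in sublinear time.
In {\em Innovations in Theoretical Computer Science}, 2019. arXiv:1809.02995.

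\bibitem{bell}
G.~C. Bell and A.~Nag\'orko.
Property A and duality in linear programming.
arXiv:2109.04891, 2021.

\bibitem{benzi}
M.~Benzi, T.~Evans, S.~Hamilton, M.~L. Pasini, and S.~Slattery.
Analysis of Monte Carlo accelerated iterative methods for sparse linear systems.
Technical Report TR-2016-002, Emory University, 2016.

\bibitem{carne}
T.~K. Carne.
A transmutation formula for Markov chains.
{\em Bulletin des Sciences Math\'ematiques}, 109:399--405, 1985.

\bibitem{chen}
X.~Chen, R.~Tessera, X.~Wang, and G.~Yu.
Metric sparsification and operator norm localization.
{\em Advances in Mathematics}, 218(5):1496--1511, 2008.

\bibitem{elek}
G.~Elek.
Uniform local amenability implies Property A.
arXiv:1912.00806, 2019.

\bibitem{erdos}
P.~Erd\H{o}s and H.~Sachs.
Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl.
{\em Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12:251--257, 1963.

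\bibitem{fakcharoenphol}
J.~Fakcharoenphol and K.~Talwar.
An improved decomposition theorem for graphs excluding a fixed minor.
In {\em RANDOM-APPROX}, pages 36--46, 2003.

\bibitem{ji}
H.~Ji, M.~Mascagni, and Y.~Li.
Convergence analysis of Markov chain Monte Carlo linear solvers using Ulam--von Neumann algorithm.
{\em SIAM Journal on Numerical Analysis}, 51(4):2107--2122, 2013.

\bibitem{jiang}
Z.~Jiang.
On spectral radii of unraveled balls.
arXiv:1710.06719, 2017.

\bibitem{kpr}
P.~Klein, S.~A. Plotkin, and S.~Rao.
Excluded minors, network decomposition, and multicommodity flow.
In {\em ACM Symposium on Theory of Computing}, pages 682--690, 1993.

\bibitem{kwok}
T.~C. Kwok, Z.~Wei, and M.~Yang.
On solving asymmetric diagonally dominant linear systems in sublinear time.
Preprint, 2025.

\bibitem{lee}
J.~R. Lee and A.~Naor.
Extending Lipschitz functions via random metric partitions.
{\em Inventiones Mathematicae}, 160:59--95, 2005.

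\bibitem{lu}
L.~Lu and S.~Man.
Connected hypergraphs with small spectral radius.
{\em Linear Algebra and its Applications}, 509:206--227, 2016.

\bibitem{ozdaglar}
A.~Ozdaglar, D.~Shah, and C.~L. Yu.
Asynchronous approximation of a single component of the solution to a linear system.
arXiv:1411.2647, 2014.

\bibitem{sako}
H.~Sako.
Property A and the operator norm localization property for discrete metric spaces.
{\em Journal f\"ur die reine und angewandte Mathematik}, 690:207--216, 2014. arXiv:1203.5496.

\bibitem{wasow}
W.~Wasow.
A note on the inversion of matrices by random walks.
{\em Mathematical Tables and Other Aids to Computation}, 6(38):78--81, 1952.

\bibitem{weare}
J.~Weare and R.~J. Webber.
Randomly sparsified Richardson iteration: A dimension-independent sparse linear solver.
arXiv:2309.17270, 2023.

\bibitem{wu}
T.~Wu and D.~F. Gleich.
Multi-way Monte Carlo method for linear systems.
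arXiv:1608.04361, 2016.

\bibitem{yu}
G.~Yu.
The coarse Baum--Connes conjecture for spaces which admit a uniform embedding into Hilbert space.
{\em Inventiones Mathematicae}, 139(1):201--240, 2000.

\end{thebibliography}

\end{document}
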